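# Progressive Validation at the Price of a Test Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progressive validation uses each example first for testing and then for training. Its error bounds are looser than the bound for a test set of the same size, and for the customary uniform mixture of the learned classifiers this is unavoidable. We close the gap by changing the mixture. For arbitrary learning algorithms and IID data, we prove:

1. An exact binomial bound for a target fixed in advance, obtained by keeping only classifiers that predicted correctly.
2. The test set bound at the observed error rate, plus $O(\ln(n/\delta)/n)$, for an explicit reweighting.
3. A lower bound showing that no reweighting based on the observed errors can make this remainder $o(\ln n/n)$.

The second result replaces the tight progressive validation theorem of Kääriäinen and Langford, which does not hold as stated.

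## 1. Introduction

What do we pay for training on the test set? Suppose a learner must predict each of $n$ labels before it may learn from it. We then observe an error rate $\hat e$, just as with a test set, but it was produced by $n$ adaptively chosen classifiers. This is progressive validation (Blum et al., 1999). We would like to return one randomized classifier and treat $\hat e$ as its test error.

The usual choice is the uniform mixture of the $n$ classifiers. Its error can be bounded by exponential martingale inequalities (Zhang, 2005; Cesa-Bianchi & Gentile, 2008) or by confidence sequences (Howard et al., 2021; Chugg & Ramdas, 2025). Kääriäinen and Langford (2005) sought the tightest bound by solving a game against the learner. Storopoli (2026) recently solved the corresponding extremal problem for unbounded horizons. He shows that adaptivity costs up to a factor of two in the failure probability at a fixed threshold, and an iterated logarithm when the threshold is read off the data. Intervals with the asymptotic width of a test set bound are known when the conditional mean is constant (Martinez-Taboada & Ramdas, 2026), but the error rate of a learner changes.

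We make no assumption about the learner. Instead we use weights that turn any variation in its error rate to our advantage. This gives three results:

1. For a fixed target, adaptivity costs nothing (Theorem 1).
2. At the observed error rate, it costs at most an additive $O(\ln(n/\delta)/n)$ (Theorem 2, the main result). For the uniform mixture the cost is at least of order $1/\sqrt n$.
3. The order $\ln n/n$ is optimal (Theorem 3).

Examples are drawn IID from a distribution $D$, and $e(c,D)=\Pr_{(x,y)\sim D}(c(x)\ne y)$. In round $i$ the learner chooses $c_i$ using the earlier examples and any independent data or randomness. Learners that update in batches are a special case. Let $p_i=e(c_i,D)$, and let $Z_i$ indicate an error in round $i$, so that $\Pr(Z_i=1\mid\text{past})=p_i$. We write $Z=(Z_1,\dots,Z_n)$, $K=\sum_i Z_i$ and $\hat e=K/n$. The randomized classifier $f$ with weights $w_i\ge0$ has error
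$$e(f,D)=\frac{\sum_i w_ip_i}{\sum_i w_i}.$$
The standard normal distribution function is $\Phi$, and $z_\delta=\Phi^{-1}(1-\delta)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We first recall the baseline and explain why uniform weights miss it. The three theorems follow in order.

## 2. Test Set Bound

Let $B(k,n,u)=\Pr(\mathrm{Binomial}(n,u)\le k)$.

**Definition 1** *(Langford, 2005) For $k<n$, the inverse binomial tail $\overline{\mathrm{Bin}}(k/n,n,\delta)$ is the solution $u$ of $B(k,n,u)=\delta$. For $k=n$ it is $1$.*

If the learner never changes its classifier, then $\overline{\mathrm{Bin}}(\hat e,n,\delta)$ bounds the error with confidence $1-\delta$. It is the smallest nondecreasing function of $\hat e$ that does so. We need to compare it with its normal approximation.

**Lemma 1** *For $\delta\le1/2$ and $q=k/n$,*
$$\overline{\mathrm{Bin}}(q,n,\delta)\ge q+z_\delta\sqrt{q(1-q)/n}-z_\delta^2/(2n).$$

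**Proof.** The cases $k=0$ and $k=n$ are immediate. For $0<k<n$, Zubkov and Serov (2013) prove
$$B(k,n,u)\ge\Phi\left(\operatorname{sgn}(q-u)\sqrt{2n\,\mathrm{kl}(q,u)}\right),$$
where $\mathrm{kl}(q,u)=\int_q^u\frac{t-q}{t(1-t)}\,dt$ is the binary relative entropy. At $u=\overline{\mathrm{Bin}}(q,n,\delta)$ this gives $x=u-q\ge0$ and $2n\,\mathrm{kl}(q,u)\ge z_\delta^2$.

On $[q,u]$ we have $t(1-t)\ge q(1-q)-x$. Hence $nx^2\ge z_\delta^2(q(1-q)-x)$, which is also true when the right side is nonpositive. It follows that $(nx+z_\delta^2/2)^2\ge z_\delta^2nq(1-q)$. □

## 3. Online Bounds with Uniform Weights

A learner can realize any strategy for choosing the $p_i$. Take $x$ uniform on $[0,1]$, let the label be $0$, and use $c_i(x)=I(x<p_i)$.

With an update in every round, the recurrence of Kääriäinen and Langford computes
$$g_{n,d}(x)=\sup\Pr\Big(\sum_i(p_i-Z_i)\ge x\text{ and }K\le d\Big),$$
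where the supremum is over learners. Their Theorem 3, written in error counts, asserts that with probability $1-\delta$,
$$\sum_i p_i\le K+\max\{x:g_{n,K}(x)\ge\delta\}.\tag{1}$$
Their induction for fixed $d$ is sound, but substituting the random $K$ for $d$ is not. The next proposition shows this, and shows that no repair reaches the test set bound. Both mechanisms appear, for other bounds, in Storopoli (2026, Section 4).

**Proposition 1** *(Limits of Uniform Weights) Fix $0<\delta<1$.*

*(a) For some learner, the probability that (1) fails tends to $1$ as $n\to\infty$.*

*(b) Suppose $u_n(Z)\ge\frac1n\sum_i p_i$ with probability at least $1-\delta$ for all learners. Let $0<q<1$ and $0<y<z_{\delta/2}$. For IID Bernoulli$(q)$ errors, the probability that $u_n(Z)\le\hat e+y\sqrt{q(1-q)/n}$ does not tend to $1$.*

**Proof.** (a) The variable $\exp((1-e^{-\lambda})\sum_i p_i-\lambda K)$ has mean at most one. So $g_{n,d}(x)\le\exp(-\lambda x/2+\lambda^2d/2)$ for $x\ge0$ and $0<\lambda\le1$. Taking $\lambda=(d+1)^{-1/2}$ shows that the maximum in (1) is at most $b\sqrt{K+1}$, where $b=1+2\ln(1/\delta)$.

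Play $p_i=1/2$ until $\sum_{i\le t}(p_i-Z_i)>b\sqrt{t+1}$, and play $p_i=0$ afterwards. By the law of the iterated logarithm, the switch occurs almost surely. Once it has occurred, (1) fails.

(b) Play $p_i=q$ until the deviation $\sum_{i\le t}(p_i-Z_i)$ exceeds $y\sqrt{nq(1-q)}$. Afterwards draw each $p_i\in\{0,1\}$ independently with mean $q$. This freezes the deviation, and $Z$ is still IID Bernoulli$(q)$. By Donsker's theorem and the reflection principle, the probability of a switch tends to $2\Phi(-y)>\delta$. After a switch, any bound as small as the one stated fails. □

At $\delta=0.05$, replacing $z_\delta=1.645$ by $z_{\delta/2}=1.960$ requires about 42% more examples for the same width.

## 4. An Exact Online Bound

Call $c_i$ a *survivor* if $Z_i=0$. The adversary in part (b) hides among classifiers with error $0$ or $1$, and keeping only survivors exposes it.

Favoring classifiers that predict correctly is an old idea (Freund & Schapire, 1999; Dekel & Singer, 2005; Dekel, 2008). Bhaskara et al. (2026) analyze the expected performance of uniform selection among successes when the observations are independent. We show that under adaptivity, survivors obey the exact binomial tail.

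**Theorem 1** *(Survivor Bound) Fix an integer $0\le d<n$. When $K\le d$, let $f$ be uniform over the first $n-d$ survivors. For all $D$, all learners and all $q\in[0,1]$,*
$$\Pr\big(K\le d\text{ and }e(f,D)\ge q\big)\le B(d,n,q).$$
*Equality holds when every $p_i$ equals $q$.*

**Proof.** For $m\ge1$ and $d\ge0$, let
$$G_{m,d}(b)=\Pr(\mathrm{Binomial}(m+d,\rho)\ge m),$$
where $\rho$ is $b/m$ clipped to $[0,1]$. Put $G_{m,-1}=0$ and $G_{0,d}(b)=I(b\ge0)$.

Consider the event that $m+d$ rounds produce at least $m$ survivors and that the accuracies $1-p_i$ of the first $m$ sum to at most $b$. We claim its probability is at most $G_{m,d}(b)$. The theorem is the case $m=n-d$, $b=m(1-q)$. By induction on $m+d$, it suffices to show for every first-round accuracy $r\in[0,1]$ that
$$rG_{m-1,d}(b-r)+(1-r)G_{m,d-1}(b)\le G_{m,d}(b).\tag{2}$$

This is trivial if $b\le0$ or $b\ge m$, so let $0<\rho<1$. Conditioning a binomial on its first trial gives equality at $r=\rho$. With $A=G_{m,d-1}(b)$, we must therefore show that $r(G_{m-1,d}(b-r)-A)$ is largest at $r=\rho$. For $m=1$ this expression is $r(I(r\le\rho)-A)$, and the claim is clear.

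For $m\ge2$, let $F(y)=G_{m-1,d}((m-1)y)$. This is the Beta$(m-1,d+1)$ distribution function, and
$$F(\rho)-A=\binom{m+d-1}{m-1}\rho^{m-1}(1-\rho)^d=\frac{\rho F'(\rho)}{m-1}.$$
The function $(F-A)_+$ is the running integral of the log-concave density $F'$ restricted to an interval, so it is log-concave. The tangent to its logarithm at $\rho$ gives
$$F(y)-A\le(F(\rho)-A)\,e^{(m-1)(y-\rho)/\rho}.$$
At $y=(b-r)/(m-1)$ the exponent is $1-r/\rho$. Since $re^{1-r/\rho}\le\rho$, inequality (2) follows. □

Thus we can certify the error $\overline{\mathrm{Bin}}(d/n,n,\delta)$ whenever $K\le d$, and a false certificate has probability at most $\delta$. For $d=10$, $\delta=0.05$ and large $n$, the certified error is about $16.96/n$. The best possible value for the uniform mixture is about $17.71/n$ (see Storopoli, 2026, Table 1).

## 5. A Reweighted Online Bound

Theorem 1 needs $d$ in advance. To use the observed count we must also defeat the adversary in part (a), who changes its error rate over time. We therefore penalize both individual errors and periods with many errors.

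### 5.1. The Weights

Let $r$ be the largest integer with $3\cdot2^r\le n+2$. Split the rounds into consecutive blocks $I_1,\dots,I_J$ of sizes
$$1,\,2,\,\dots,\,2^{r-1},\quad n-2^{r+1}+2,\quad 2^{r-1},\,\dots,\,2,\,1.$$
For $n\le3$ there is just one block. Put $\theta_j=|I_j|/n$.

For a candidate count $k\in\{0,\dots,n\}$, define
$$q=k/n,\qquad v=nq(1-q)+1,\qquad s_j=\theta_jv,\qquad \hat\Delta_j=\sum_{i\in I_j}(Z_i-q).$$
Let $\kappa_j$ be $\hat\Delta_j/s_j$ clipped to $[-1,1]$. Call block $j$ *active* if $\theta_j\ge1/(8(k+1))$, and let $\mathcal J$ be the set of active blocks.

The classifier $f$ uses $k=K$. It gives weight zero to inactive blocks, and otherwise uses
$$w_i=1-\tfrac14(Z_i-q)-\tfrac14\kappa_j\qquad(i\in I_j,\ j\in\mathcal J).\tag{3}$$
These weights lie in $[1/2,3/2]$, take linear time to compute, and do not depend on $\delta$.

**Theorem 2** *(Reweighted Progressive Validation) There is an absolute constant $C$ such that for all $D$, all learners, all $n$ and all $0<\delta\le1/2$, with probability at least $1-\delta$,*
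$$e(f,D)\le\overline{\mathrm{Bin}}(\hat e,n,\delta)+\frac{C\ln(n/\delta)}{n}.\tag{4}$$
*Moreover, for every $0<\gamma\le\delta$, with probability at least $1-\delta-\gamma$,*
$$e(f,D)\le\hat e+z_\delta\sqrt{\frac{\hat e(1-\hat e)}{n}}+\frac{C\ln((K+2)/\gamma)}{n}.\tag{5}$$

The form (5) avoids paying $\ln n$ when errors are rare. The proof first bounds the total deviation by one Gaussian variable plus a small multiple of the learner's irregularity. It then shows that the weights recover that multiple.

### 5.2. A Single Gaussian Variable

We may assume $n\ge4$. The middle block has size in $[2^r,2^{r+2})$, so
$$\theta_j\le8\theta_{j-1}\quad(j>1),\qquad \rho_j:=\frac{\theta_j}{\theta_j+\dots+\theta_J}\le\frac78\quad(j<J).$$
The active blocks are consecutive and include the middle one. There are at most $C\ln(k+2)$ of them. Summing two geometric series shows that the inactive blocks contain $n_0\le n/(2(k+1))$ rounds. Note also that $v\le k+1$.

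Only the joint law of the pairs $(p_i,Z_i)$ matters, so we realize it by a Skorokhod embedding. Take a Brownian motion $W$, and include independent auxiliary randomness in its filtration at time zero. In round $i$, draw $p_i$ from its conditional law given the earlier pairs. Run $W$ until its increment reaches $p_i$, in which case $Z_i=0$, or $p_i-1$, in which case $Z_i=1$. The second case has probability $p_i$, as required.

Let $T_j$ be the Brownian time spent in block $j$. The increment of $W$ over that block is $M_j=\sum_{i\in I_j}(p_i-Z_i)$.

The next lemma spends a fixed variance budget using predictable coefficients, an idea from adaptive experiments (Fisher, 1998; Hadad et al., 2021). Its point is that the same Gaussian variable serves every $k$.

**Lemma 2** *There is a standard normal variable $\zeta$ such that for each $k$ and each $\epsilon,u>0$, with probability at least $1-e^{-u}$,*
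$$\sum_{j\in\mathcal J}M_j\le\sqrt v\,\zeta+\epsilon\Big(1+\sum_{j\in\mathcal J}d_j^2\Big)+\frac{Cu}{\epsilon},\qquad\text{where } d_j=\sqrt{T_j}-\sqrt{s_j}.$$

**Proof.** *Construction.* Forecast the durations by $\hat T_1=\theta_1$ and $\hat T_j=\theta_j(1+T_{j-1}/\theta_{j-1})$. Let $y_j$ be $T_j/\hat T_j$ clipped to $[15/16,17/16]$, and put $\tilde T_j=y_j\hat T_j$. Starting from $R_1=1$, define for $j<J$
$$a_j=\sqrt{R_j\rho_j/\hat T_j},\qquad \mu_j=a_j^2\tilde T_j=R_j\rho_jy_j,\qquad R_{j+1}=R_j-\mu_j.$$
Put $\mu_J=R_J$. Since $\rho_jy_j\le119/128$, the vector $\mu$ is a positive probability vector.

For $j<J$, let $a(t)=a_j$ from the start of block $j$ until the block ends or $\frac{17}{16}\hat T_j$ time units have passed. Let $a(t)=0$ at all other times up to the end of block $J$. Block $j$ contributes $a_j^2\min(T_j,\tilde T_j)\le\mu_j$ to $\int a^2$. On one further unit of time, give $a$ the constant value that makes $\int a^2=1$, and set $a=0$ afterwards.

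The process $a$ is predictable and does not depend on $k$. The martingale $\int a\,dW$ has total quadratic variation exactly one, so its terminal value $\zeta$ is standard normal.

Now fix $k$, and let $\chi(t)$ indicate the time spent in active blocks. Then
$$\sum_{\mathcal J}M_j-\sqrt v\,\zeta=\int(\chi-\sqrt v\,a)\,dW.$$
Let $Q=\int(\chi-\sqrt v\,a)^2dt$. For any $\lambda>0$, the exponential supermartingale bounds this integral by $\lambda Q/2+u/\lambda$ with probability at least $1-e^{-u}$. It therefore suffices to prove, on every path, that
$$Q\le C\Big(1+\sum_{\mathcal J}d_j^2\Big).\tag{6}$$

*Forecast errors.* Call $j$ *regular* if $1<j<J$ and both $j-1$ and $j$ are active. The sum of $s_j$ over all other blocks is at most $6$. Indeed, the inactive blocks contribute at most $1/2$, an active block following an inactive one contributes at most $4$, and $s_1=s_J\le1/2$.

For regular $j$, put $b_j=|d_j|+\sqrt8\,|d_{j-1}|+\sqrt{\theta_j}$. Then
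$$\sum_{\text{regular}}b_j^2\le C\Big(1+\sum_{\mathcal J}d_j^2\Big).$$
The square roots of $s_j,T_j,\hat T_j,\tilde T_j$ are all within $b_j$ of one another, because $\tilde T_j$ lies between $T_j$ and $\hat T_j$. This implies
$$|T_j-\tilde T_j|\le Cb_j^2,\qquad s_j(y_j-1)^2\le Cb_j^2.\tag{7}$$
For the first inequality, the left side vanishes unless clipping occurs, and then $\max(T_j,\hat T_j)\le C(T_j^{1/2}-\hat T_j^{1/2})^2$. For the second, combine $\hat T_j^{1/2}|y_j-1|\le C|\tilde T_j^{1/2}-\hat T_j^{1/2}|$ with $\sqrt{s_j}\le\hat T_j^{1/2}+b_j$.

*Budget errors.* The probability vectors $\theta$ and $\mu$ have hazard rates $\rho_j$ and $\rho_jy_j$. We bound Hellinger distance by relative entropy, apply the chain rule, and use $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$:
$$\sum_j(\sqrt{\mu_j}-\sqrt{\theta_j})^2\le\sum_{j<J}\frac{\theta_j}{\rho_j}\,\mathrm{kl}(\rho_j,\rho_jy_j)\le C\sum_{j<J}\theta_j(y_j-1)^2.$$
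Put $\xi_j=\sqrt{v\mu_j}-\sqrt{s_j}$. Multiplying by $v$ and using (7) gives
$$\sum_j\xi_j^2\le C\Big(1+\sum_{\text{regular}}b_j^2\Big).$$

*Summation.* Charge the unspent part of $\mu_j$ to block $j$. Then $Q=\sum_jQ_j$, where
$$Q_j=\big\|I(j\in\mathcal J)\,1_{[0,T_j]}-\sqrt v\,a_j1_{[0,\tilde T_j]}\big\|_2^2\quad(j<J),\qquad Q_J=I(J\in\mathcal J)\,T_J+v\mu_J.$$
For regular $j$,
$$\sqrt{Q_j}\le|T_j-\tilde T_j|^{1/2}+|\tilde T_j^{1/2}-\sqrt{v\mu_j}|\le Cb_j+|\xi_j|.$$
For the other blocks,
$$Q_j\le I(j\in\mathcal J)\,T_j+v\mu_j\le2I(j\in\mathcal J)\,d_j^2+4s_j+2\xi_j^2.$$
Summing proves (6). □

### 5.3. Noise within Blocks

For a fixed $k$, define
$$\Delta_j=\sum_{i\in I_j}(p_i-q),\qquad A_j=\sum_{i\in I_j}(p_i-q)^2,\qquad V_j=\sum_{i\in I_j}p_i(1-p_i).$$
Then $M_j=\Delta_j-\hat\Delta_j$, and expanding $p(1-p)$ around $q$ gives
$$V_j=s_j-\theta_j+(1-2q)\Delta_j-A_j.\tag{8}$$

**Lemma 3** *For each $k$ there are random variables $Y_j\ge0$ such that*
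$$\max(|M_j|,|T_j-V_j|)\le\tfrac12|\Delta_j|+\eta_j,\qquad\text{where }\eta_j=2\sqrt{s_jY_j}+2Y_j.\tag{9}$$
*For each $u>0$, they satisfy $\sum_{\mathcal J}Y_j\le2u+4|\mathcal J|$ with probability at least $1-e^{-u}$.*

**Proof.** Condition on the past of a round with error probability $p$, and put $\nu=p(1-p)$. The duration $\tau$ of the round has mean $\nu$. The mean exit time from a unit interval is at most $1/4$ from any starting point, so Kac's moment formula gives $E\tau^m\le m!\,4^{1-m}\nu$. Hence $Ee^{\lambda(\tau-\nu)}\le e^{\lambda^2\nu}$ for $|\lambda|\le1/2$. The same bound holds for the increment $p_i-Z_i$, since $e^x\le1+x+x^2$ for $x\le1$.

Consequently, for $0<\lambda\le1/2$ and given the past of block $j$, the left side of (9) is at most $\lambda V_j+u/\lambda$ with probability at least $1-4e^{-u}$. Take $\lambda=\min(1/2,\sqrt{u/s_j})$. Since $V_j\le s_j+|\Delta_j|$ by (8), this bound is at most $|\Delta_j|/2+2\sqrt{s_ju}+2u$.

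Let $Y_j$ be the least nonnegative number satisfying (9). We have shown that $\Pr(Y_j>u\mid\text{past})\le4e^{-u}$, so $E[e^{Y_j/2}\mid\text{past}]\le5$. Multiply over the active blocks and apply Markov's inequality. □

### 5.4. Proof of Theorem 2

We prove (5) first. Write $z=z_\delta$ and $u_k=\ln(3(k+1)(k+2)/\gamma)$. Sums below run over active blocks or their rounds, and $A=\sum A_j$. For each fixed $k$, Hoeffding's lemma gives, with probability at least $1-e^{-u_k}$,
$$\sum_i(Z_i-q)(p_i-q)=A-\sum_i(p_i-Z_i)(p_i-q)\ge A/2-u_k/4.\tag{10}$$

Apply Lemmas 2 and 3 with $u=u_k$ and an absolute constant $\epsilon$ chosen below. Since $\sum_k3e^{-u_k}\le\gamma$, with probability at least $1-\delta-\gamma$ we have $\zeta\le z$, and both lemmas and (10) hold for every $k$. Work on this event, and only now set $k=K$. With $\ell=\ln((k+2)/\gamma)$, each of $1$, $u_k$, $z^2$ and $\sum Y_j$ is at most $C\ell$.

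*The cost of irregularity.* Define
$$h_j(x)=\min(x^2/s_j,|x|),\qquad H=\sum h_j(\Delta_j).$$
The function $h_j$ increases with $|x|$, and $h_j(tx)\le t^2h_j(x)$ for $t\ge1$. Hence $h_j(x+x')\le4h_j(x)+4h_j(x')$ and $h_j(\eta_j)\le16Y_j$. By (8) and (9),
$$|T_j-s_j|\le\tfrac32|\Delta_j|+\eta_j+A_j+\theta_j,\qquad|\hat\Delta_j|\le\tfrac32|\Delta_j|+\eta_j.$$
Since $d_j^2\le h_j(T_j-s_j)$, we obtain
$$\sum d_j^2\le C(H+A+\ell),\qquad\sum h_j(\hat\Delta_j)\le C(H+\ell).\tag{11}$$
For a small enough absolute $\epsilon$, Lemma 2 therefore gives
$$\sum M_j\le z\sqrt v+(H+A)/32+C\ell.\tag{12}$$

*The gain from reweighting.* If $|\Delta_j|\ge4\eta_j$, then by (9) $\hat\Delta_j$ has the sign of $\Delta_j$ and at least a quarter of its size. So $\kappa_j\Delta_j\ge h_j(\Delta_j)/4$.

Otherwise $|\hat\Delta_j|\le7\eta_j$, which gives $|\kappa_j\Delta_j|\le28h_j(\eta_j)$. In this case also $h_j(\Delta_j)\le16h_j(\eta_j)$. Together the two cases yield
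$$\sum\kappa_j\Delta_j\ge H/4-C\ell.\tag{13}$$

The sum of $Z_i-q$ over all $n$ rounds is zero, so $\sum\hat\Delta_j\le qn_0\le1/2$. Combining this with (3), (10), (12) and (13),
$$\begin{aligned}\sum_iw_i(p_i-q)&=\sum\hat\Delta_j+\sum M_j-\tfrac14\sum_i(Z_i-q)(p_i-q)-\tfrac14\sum\kappa_j\Delta_j\\&\le z\sqrt v-H/32+C\ell.\end{aligned}\tag{14}$$

*Normalization.* Let $w_+=\sum_iw_i$, so that $w_+\ge(n-n_0)/2\ge n/4$. By (3) and Cauchy–Schwarz,
$$1-\frac{w_+}{n}\le\frac{5n_0}{4n}+\frac14\sum\theta_j|\kappa_j|\le\frac1{k+1}+\Big(\sum\theta_j\kappa_j^2\Big)^{1/2}.$$
Since $s_j\kappa_j^2\le h_j(\hat\Delta_j)$, inequality (11) gives
$$z\sqrt v\,(1-w_+/n)\le z+Cz\sqrt{H+\ell}\le H/32+C\ell.$$
The right side of (14) is thus at most $z\sqrt v\,w_+/n+C\ell$. Divide by $w_+$ and use $\sqrt v\le\sqrt{nq(1-q)}+1$. This proves (5).

For (4), apply (5) with $\delta'=n\delta/(n+1)$ and $\gamma=\delta/(n+1)$. The normal hazard rate exceeds $1/2$ on $[0,\infty)$, so $z_{\delta'}\le z_\delta+2/n$. Lemma 1 and $z_\delta^2\le2\ln(1/\delta)$ finish the proof. □

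## 6. A Matching Lower Bound

Could better weights remove the logarithm? We construct a learner whose early error rates fluctuate at $\Theta(\ln n)$ scales, while the observed errors give all its early classifiers the same expected error. Each scale gives the learner an advantage worth a constant number of errors, and reweighting cannot take it back.

**Theorem 3** *(The Remainder Is Necessary) There are $c,\delta_0>0$ with the following property. Fix $0<\delta\le\delta_0$ and let $n$ be sufficiently large. For every rule assigning to $Z$ a probability vector $w$ on $c_1,\dots,c_n$, there are a distribution $D$ and a learner for which the resulting classifier $f$ satisfies*
$$\Pr\Big(e(f,D)>\overline{\mathrm{Bin}}(\hat e,n,\delta)+\frac{c\ln n}{n}\Big)>\delta.$$

**Proof.** We use a randomized learner. Fixing a suitable value of its random seed makes it deterministic. Write $z=z_\delta$ and $\varphi=\Phi'(z)$. Constants in $O(\cdot)$ may depend on $\delta$.

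*The learner.* Let $r=\lfloor\frac1{40}\log_4n\rfloor$, $\epsilon_s=4^{-r-s}$ and $m_1=1/4$. There are $r$ early stages. Throughout stage $s$ the learner uses one error rate $P_s$. Given the errors before the stage, $P_s$ is uniform on the two points $m_s\pm\epsilon_s$. All error rates below tend uniformly to $1/4$, so we may assume they lie in $[1/5,1/3]$.

Stage $s$ ends when the posterior mean of $P_s$, given the errors so far, has moved at least $\epsilon_s/8$ from $m_s$. It ends after $\epsilon_s^{-2}$ rounds at the latest. Let $m_{s+1}$ be the posterior mean at that time. One observation moves the posterior mean by at most $5\epsilon_s^2$, so $|m_{s+1}-m_s|\le\epsilon_s/4$.

For $s<r$, both points $m_{s+1}\pm\epsilon_{s+1}$ lie within $\epsilon_s/2$ of $m_s$. A law on the two points $m_s\pm\epsilon_s$ is determined by its mean. Hence, given the errors so far, there is a coupling in which $P_{s+1}$ is uniform on $m_{s+1}\pm\epsilon_{s+1}$ and $E[P_s\mid P_{s+1}]=P_{s+1}$. The learner draws $P_{s+1}$ given $P_s$ from this coupling. At the end, put $P_{r+1}=m=m_{r+1}$.

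The early stages use $N\le2n^{1/10}$ rounds. In all remaining rounds the learner uses the error rate
$$\pi=m-n^{-1/10}U,$$
where $U$ is drawn once, independently, with density $6t(1-t)$ on $[0,1]$.

Given $P_{s+1}$ and the errors through stage $s$, everything later is independent of $P_s$. So conditionally on the whole sequence $Z$, the sequence $P_{r+1},P_r,\dots,P_1$ is a martingale. It is also conditionally independent of $\pi$. In particular, $E[p_i\mid Z]=m$ on $\{i\le N\}$. By construction,
$$\tfrac12\epsilon_s\le|P_s-P_{s+1}|\le\tfrac32\epsilon_s,\qquad\tfrac23\epsilon_s\le|P_s-m|\le\tfrac43\epsilon_s.\tag{15}$$

*The advantage from the early stages.* The length $L_s$ of stage $s$ has mean at least $c\epsilon_s^{-2}$. This is clear if the stage runs to its limit with probability at least $1/2$. Otherwise it follows from
$$\epsilon_s^2/128\le E(m_{s+1}-m_s)^2\le25\epsilon_s^4\,EL_s.$$

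Put $\Sigma=\sum_{i\le N}(m-Z_i)$. The event $\{i\le N\}$ is determined before round $i$. Taking expectations restricted to this event gives $Em=Ep_i=EZ_i$ and $E[Z_im]=E[Z_ip_i]=Ep_i^2$. Summing over $i$ and using (15),
$$E\Sigma=0,\qquad E[\Sigma m]=-E\sum_{i\le N}(p_i-m)^2\le-cr.$$
Splitting $m-Z_i$ into $m-p_i$ and $p_i-Z_i$ also gives
$$E|\Sigma|\le\tfrac43\sum_s\epsilon_s^{-1}+\sqrt{EN}\le C16^r.$$

Let $\psi(x)=(x(1-x))^{-1/2}$. We have $\psi'(1/4)<0$ and $(m-1/4)^2\le16^{-r}$. Taylor's theorem therefore yields, for an absolute $c_1>0$ and large $n$,
$$E[\Sigma\psi(m)]=\psi'(1/4)\,E[\Sigma m]+O(1)\ge c_1\ln n.$$

Set $\Gamma=(c_1/6)\ln n$ and $u(K)=\overline{\mathrm{Bin}}(\hat e,n,\delta)+\Gamma/n$. The event $\pi>u(K)$ is the event $B(K,n,\pi-\Gamma/n)<\delta$. By the Berry–Esseen theorem, it occurs whenever
$$K\le n\pi-\Gamma-z\sqrt{n\pi(1-\pi)}-C_\delta,$$
where $C_\delta$ depends only on $\delta$.

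Given $\pi$ and the early errors, the later error count is Binomial$(n-N,\pi)$. Also $|\Sigma|\le N$ and $N|m-\pi|\le2$. A second application of Berry–Esseen shows that the displayed event has conditional probability
$$\delta+\varphi\,\psi(m)(\Sigma-\Gamma)/\sqrt n+O(n^{-1/2}).$$
Since $\psi(m)\le3$, averaging gives
$$\Pr(\pi>u(K))\ge\delta+\frac{\varphi c_1\ln n}{2\sqrt n}-O(n^{-1/2}).\tag{16}$$

*The effect of the weights.* Let $\sigma=\sqrt{3/(16n)}$, and let $\Omega_s$ be the total weight of stages $1,\dots,s$. Since $m\ge\pi$,
$$e(f,D)\ge\pi+\sigma Y,\qquad\text{where }\ \sigma Y=\sum_{i\le N}w_i(p_i-m)=\sum_{s\le r}\Omega_s(P_s-P_{s+1}).$$
Condition on $Z$, which fixes the weights. Then $Y$ is independent of $\pi$ and has mean zero. Call its variance $\varsigma^2$. By (15) and Azuma's inequality, $EY^4\le C\varsigma^4$. Hölder's inequality gives $EY_+=E|Y|/2\ge c\varsigma$. By the Paley–Zygmund inequality, there is an absolute $c_2>0$ with
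$$\Pr(Y\ge c_2\varsigma)\ge c_2.\tag{17}$$

Put $G(y)=\Pr(\pi+\sigma y>u(K)\mid Z)$. We will show that $E[G(Y)\mid Z]\ge G(0)$, except on a set of sequences $Z$ of probability $O(n^{-3/5})$. With (16), this proves the theorem.

*The shape of $G$.* Let $\hat\pi$ be the error frequency after round $N$. Call $Z$ *typical* if $\hat\pi$ lies in $[m-n^{-1/10},m]$, at distance at least $n^{-2/5}$ from both ends. The density of $U$ and Hoeffding's inequality show that atypical sequences have probability $O(n^{-3/5})$.

On this interval, the posterior density of $\pi$ is proportional to
$$(m-\pi)(\pi-m+n^{-1/10})\big(\pi^{\hat\pi}(1-\pi)^{1-\hat\pi}\big)^{n-N},$$
which is log-concave. In the variable $x=(\pi-\hat\pi)/\sigma$, its logarithmic derivative tends to $-x$, uniformly over typical $Z$ and bounded $x$. Log-concavity controls the tails, so the normalized density and its derivative converge locally uniformly to those of the standard normal. Also $(u(K)-\hat\pi)/\sigma\to z$ uniformly.

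Thus $G$ and its first two derivatives converge locally uniformly to those of $\Phi(y-z)$, and $G'$ is unimodal. Take $\delta_0$ small enough that $z\ge3$. For large $n$ and every typical $Z$, the function $G$ is then convex on $(-\infty,z-1]$ and satisfies
$$G(0)\le2\varphi,\quad G'(0)\le2\varphi,\quad G''\ge\varphi\text{ on }[0,1],\quad G(z-1)\ge0.15,\quad G(z)\ge\tfrac13.$$

*Conclusion.* If $c_2\varsigma\ge z$, then (17) gives $EG(Y)\ge c_2/3$. This exceeds $G(0)$ when $\delta_0$ is small.

If $c_2\varsigma<z$, we use the inequality
$$G(y)-G(0)-G'(0)y\ge\tfrac\varphi2\min(y_+^2,1)-C\varphi^4y^4.$$
For $y\le z-1$ it follows from convexity and the bound on $G''$. For larger $y$, the left side is at least $0.15-2\varphi-2\varphi y$, and $2\varphi y\le0.05+C\varphi^4y^4$. Taking expectations and using (17),
$$EG(Y)-G(0)\ge\varsigma^2\big(c\varphi/z^2-C\varphi^4z^2\big).$$
This is nonnegative when $\delta_0$ is small, because $\varphi^3z^4\to0$ as $z\to\infty$. □

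## 7. Discussion

For small fixed $\delta$, Theorems 2 and 3 show that the worst-case price of training on the validation examples is $\Theta(\ln n/n)$. The larger price paid by earlier bounds comes from uniform weighting. Our results suggest the following choices:

1. If a target error is known in advance, use the survivors. Theorem 1 is exact at every sample size.
2. If the bound must follow the observed error rate, the weights (3) attain the test set width asymptotically, for every learner.
3. If a deterministic classifier is required and unlabeled data are available, apply the derandomization of Kääriäinen (2005). It accepts any valid bound for a randomized classifier, including (4).

Two limitations remain. We have not optimized the constant in Theorem 2, and the value implied by the proof is large, so we claim no numerical advantage for that theorem on small samples. Also, Theorem 3 covers weights computed from the error sequence. It does not cover rules that inspect the classifiers themselves.
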